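\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{prob}[thm]{Problem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}

\title[Dual estimation of Brownian motion trees]{Dual estimation of Brownian motion trees\\ with nonnegative branch lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sturmfels, Timme and Zwiernik found a rational formula for the dual maximum
likelihood estimator of a Brownian motion tree model. It requires a binary
tree, and it permits negative branch lengths. We give exact formulas for every
tree, both with and without the constraint that branch lengths be nonnegative.
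They involve only a linear number of monotone equations in one unknown. For
generic positive definite data, we show that all complex critical points of
the dual likelihood are real. Their Galois group is a product of symmetric
groups, so our equations cannot in general be replaced by radicals.
\end{abstract}

\maketitle

\section{Introduction}

A continuous trait that evolves by Brownian motion along a phylogenetic tree
yields a Gaussian vector at the leaves. This model is due to Felsenstein
\cite{Fel}. Its covariance matrix is linear in the branch lengths, and these
are nonnegative because they are variances. The likelihood can have several
local maxima. The dual likelihood, in contrast, is concave.

Sturmfels, Timme and Zwiernik \cite[Theorem 7.3]{STZ} proved that the dual
maximum likelihood estimator (dual MLE) is a rational function of the data,
and they wrote it as a product along paths in the tree. Their theorem has two
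limitations. The tree must be binary, and the model is enlarged by allowing
negative branch lengths. The two are linked, since setting an inner branch
length to zero produces a tree that is not binary.

For arbitrary trees, Boege, Coons, Eur, Maraj and R\"ottger \cite{BCE} used
the toric geometry in \cite{SUZ} to count the complex critical points of the
dual likelihood. This number, the dual ML degree, is the product of
$2^{d}-d-1$ over the outdegrees $d$ of the inner vertices. Leach and Wiesmann
\cite{LW} compute the estimator in the enlarged model by numerical path
tracking. The problem with nonnegative branch lengths is an instance of
Laplacian estimation, for which iterative algorithms are available
\cite{EPO,REZ}. We are not aware of an earlier exact solution, even for binary
trees.

This article removes both limitations. Section~\ref{sec2} sets up the models
and introduces one coordinate $t_v$ for each vertex, the conditional variance
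of the ancestral trait given the leaves. In Section~\ref{sec3} we extend the
formula of \cite{STZ} to all trees. Our main result, Theorem~\ref{thm:nonneg}
in Section~\ref{sec4}, expresses the dual MLE with nonnegative branch lengths
through minimum cuts in the tree. In particular, it decides which branches
have length zero without a search among the exponentially many faces of the
model. Section~\ref{sec5} concerns the other critical points. We list them
all, which reproves the count in \cite{BCE}, and we show that they are real.
We then determine their Galois group.

\section{Models}\label{sec2}

Fix a rooted tree with leaves $1,\ldots,n$, where $n\geq2$ and every inner
vertex has at least two children. Attach an extra leaf $0$ to the root, and
call the result $T$. Each edge $e$ of $T$ determines a \emph{clade} $A$, the
set of leaves that $e$ separates from $0$. We index by edges or by clades
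interchangeably. With $\one_A\in\{0,1\}^n$ the indicator vector, put
$$\Sigma(\theta)\,=\,\sum_A\theta_A\one_A\one_A^T .$$
The matrices $\one_A\one_A^T$ are linearly independent. Let $W=(w_{ij})$ be
the inverse of a positive definite sample covariance matrix, and set
$w_A=\one_A^TW\one_A>0$. The dual log-likelihood is
$$\ell^\vee(\theta)\,=\,\log\det\Sigma(\theta)-{\rm tr}(W\Sigma(\theta))
\,=\,\log\det\Sigma(\theta)-\sum_e w_e\theta_e .$$
On the cone where $\Sigma(\theta)$ is positive definite, this function is
strictly concave and has compact superlevel sets. It therefore has a unique
maximizer $\check\theta$, which is the estimator studied in \cite{STZ}. It
also has a unique maximizer $\tilde\theta$ subject to $\theta\geq0$. This is
the dual MLE in Felsenstein's model.

Write $K=(k_{ij})=\Sigma(\theta)^{-1}$ and $x_A=\one_A^TK\one_A$. Then
$\partial\ell^\vee/\partial\theta_e=x_e-w_e$. The \emph{critical points} are
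the complex solutions of $x=w$. Among the $\theta\geq0$ with $\Sigma(\theta)$
positive definite, $\tilde\theta$ is characterized by
\begin{equation}\label{eq:kkt}
x_e\leq w_e\ \text{ for all edges $e$, with equality if }\theta_e>0 .
\end{equation}

Each edge gives two \emph{arcs}, $e=(u\to v)$ and $\bar e=(v\to u)$, with the
same values $\theta_e,w_e,x_e$. The component of $T-e$ that contains $u$ is
\emph{behind} $e$, and the other one is \emph{ahead} of $e$. Let $A$ be the
clade of the edge. If $A$ is behind $e$, put $\eps_e=\one_A$ and $\delta_e=0$.
Otherwise put $\eps_e=-\one_A$ and $\delta_e=1$. The vectors $\eps_e$ of the
arcs into an inner vertex sum to zero, and any two of them are linearly
independent.

Let $d_v=\sum\theta_A$ and $\gamma_v=\sum\theta_A\one_A$, with both sums over
the edges between $0$ and $v$. For distinct arcs $e,f$ into $v$ we define
$$t_v=d_v-\gamma_v^TK\gamma_v,\qquad p_e=\delta_e+\gamma_v^TK\eps_e,\qquad
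\kappa_{ef}=-\eps_e^TK\eps_f .$$
We call $p_e$ the \emph{share} of $e$ at $v$. If $v$ is a leaf then
$t_v=p_e=0$. If $v$ is inner then $x_e=\sum_{f\neq e}\kappa_{ef}$. The next
result collects the series and parallel laws for resistors, which also
underlie Felsenstein's pruning algorithm.

\begin{prop}\label{prop:id}
Let $\theta$ be complex with $\Sigma(\theta)$ invertible. For every inner
vertex $v$ and distinct arcs $e,f$ into $v$, we have
\begin{equation}\label{eq:local}
\sum_{g\to v}p_g=1,\qquad p_e(1-p_e)=t_vx_e,\qquad
\kappa_{ef}(1-p_f)=p_ex_f .
\end{equation}
For every edge $e$, and for $1\leq i<j\leq n$, we have
\begin{equation}\label{eq:global}
\theta_ex_e=1-p_e-p_{\bar e},\qquad\quad
k_{ij}\prod_g x_g=-\prod_v\kappa_{e(v)f(v)} .
\end{equation}
Here $g$ and $v$ run over the inner edges and inner vertices on the path from
$i$ to $j$, and $e(v),f(v)$ are the two arcs into $v$ on that path.
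If $\theta\geq0$ then $t_v\geq0$ and $0\leq p_e\leq1$.
\end{prop}

\begin{proof}
View $T$ as an electrical network with resistances $\theta_e$. Inject currents
$y_1,\ldots,y_n$ at the leaves and withdraw them at the grounded leaf $0$. The
current along an arc $e$ is $\eps_e^Ty$, and the potential at $v$ is
$\gamma_v^Ty$. In particular, the potentials at the leaves are
$\Sigma(\theta)y$. Taking $y=K\eps_e$ and adding $\delta_e$ to all potentials,
we obtain potential $1$ at the leaves behind $e$ and $0$ at the leaves ahead.
In this state, $x_e$ is the current along $e=(u\to v)$, the potentials at $u$
and $v$ are $1-p_{\bar e}$ and $p_e$, and $\kappa_{ef}$ is the current that
leaves $v$ along $\bar f$. This gives the first identities in
(\ref{eq:local}) and (\ref{eq:global}).

All our quantities are polynomials in $\theta$ and $K$, so for the other
claims we may assume $\theta>0$. Injecting a unit current at $v$ and
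$y=-K\gamma_v$ at the leaves shows that $t_v$ is the effective resistance
between $v$ and the set of all leaves. The resistances from $v$ to the leaves
behind and ahead of $e$ are $(1-p_e)/x_e$ and $p_e/x_e$. They are nonnegative,
and in parallel they give $t_v=p_e(1-p_e)/x_e$. Thus the branch of $e$ at $v$
has conductance $p_e/t_v$. A current that enters $v$ through $f$ and flows to
grounded leaves therefore splits in the proportions $p_e/(1-p_f)$. This proves
the last identity in (\ref{eq:local}). Finally, $-k_{ij}$ is the current that
reaches $j$ when $i$ has potential $1$ and all other leaves are grounded.
Multiplying the proportions along the path gives the formula for $k_{ij}$.
\end{proof}

\section{The Dual MLE for Arbitrary Trees}\label{sec3}

We solve the quadratic equation in (\ref{eq:local}) by means of the
\emph{capacity}
$$c(t,w)\,=\,\frac{2w}{1+\sqrt{1-4tw}}\qquad\text{for $w>0$ and }4tw\leq1 .$$
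We put $c(t,w)=\infty$ for $4tw>1$. Where it is finite, $c$ is strictly
increasing in both arguments, and $t\,c(t,w)$ is the smaller root of
$p(1-p)=tw$. Hence $t\,c(t,w)\leq\half$, with equality when $4tw=1$. A
reduction of this kind is classical for contingency tables with zero diagonal
\cite{Wag}. From $\partial_w\partial_t\log c=(1-4tw)^{-3/2}>0$ we get
\begin{equation}\label{eq:ratio}
\text{for $w'<w$, the ratio $c(t,w')/c(t,w)$ is strictly decreasing on }
t\leq 1/(4w).
\end{equation}

\begin{lem}\label{lem:vertex}
Let $\Sigma(\theta)$ be positive definite and $v$ an inner vertex. Then at
most one share at $v$ exceeds $\half$, and
$t_v\,c(t_v,x_e)=\min(p_e,1-p_e)$ for all arcs $e$ into $v$. If
$p_g\geq\half$ and all other shares at $v$ are at most $\half$, then
\begin{equation}\label{eq:tight}
c(t_v,x_g)=\sum_{f\to v,\ f\neq g}c(t_v,x_f).
\end{equation}
For every arc $g$ into $v$ and every $t\leq t_v$, we have
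\begin{equation}\label{eq:polygon}
c(t,x_g)\leq\sum_{f\to v,\ f\neq g}c(t,x_f).
\end{equation}
\end{lem}

\begin{proof}
By (\ref{eq:local}) we have $\kappa_{ef}^2(1-p_e)(1-p_f)=p_ep_fx_ex_f$, and
$\kappa_{ef}^2<x_ex_f$ by Cauchy--Schwarz. So $p_e$ and $p_f$ cannot both
exceed $\half$. Since $1-4t_vx_e=(1-2p_e)^2$, we have
$c(t_v,x_e)=x_e/\max(p_e,1-p_e)$, which gives the second claim. Equation
(\ref{eq:tight}) now follows from
$x_g=\sum_f\kappa_{gf}=p_g\sum_f x_f/(1-p_f)$.

It suffices to prove (\ref{eq:polygon}) when $x_g$ is largest, and by
(\ref{eq:ratio}) only for $t=t_v$. If some share exceeds $\half$, use
(\ref{eq:tight}). Otherwise $p_e=t_v\,c(t_v,x_e)$ for all $e$. Then $t_v>0$,
and the claim reads $p_g\leq1-p_g$.
\end{proof}

\begin{thm}\label{thm:free}
Let $T$ be any tree and $W$ positive definite. For each inner vertex $v$ put
\begin{equation}\label{eq:tfree}
\check t_v\,=\,\max\Bigl\{\,t\leq\frac{1}{4\max_e w_e}\ :\
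t\sum_e c(t,w_e)\leq1,\ \ 2\max_e c(t,w_e)\leq\sum_e c(t,w_e)\Bigr\},
\end{equation}
where $e$ runs over the arcs into $v$. Select one such arc $g$ with $w_g$
largest. Put $\check p_e=\check t_v\,c(\check t_v,w_e)$ for $e\neq g$, and
$\check p_g=1-\sum_{e\neq g}\check p_e$. For arcs into leaves put
$\check p_e=0$. Then the dual MLE and its inverse covariance matrix are
\begin{equation}\label{eq:free}
\check\theta_e=\frac{1-\check p_e-\check p_{\bar e}}{w_e},\qquad
\check k_{ii}=w_{ii},\qquad
\check k_{ij}=-\,\frac{\prod_v\check p_{e(v)}\,c(\check t_v,w_{f(v)})}
{\prod_g w_g}.
\end{equation}
The products are as in (\ref{eq:global}), with the arcs named so that
$w_{f(v)}\leq w_{e(v)}$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:vertex} at $\check\theta$, where $x=w$. If no share at
$v$ exceeds $\half$, then $t_v$ satisfies the inequalities in
(\ref{eq:tfree}), and $t\sum_ec(t,w_e)\leq1$ is tight. It fails for larger
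$t$. If $p_g>\half$ for some arc $g$, then (\ref{eq:tight}) shows that $w_g$
is strictly largest, and that $t_v\sum_e c(t_v,w_e)=2(1-p_g)<1$. Now the last
inequality is tight, and by (\ref{eq:ratio}) it fails for larger $t$. In both
cases $t_v=\check t_v$ and $p_e=\check p_e$. If $w_f\leq w_e$ then
$p_f\leq\half$, so $\kappa_{ef}=p_e\,c(t_v,w_f)$. Substitute this into
(\ref{eq:global}).
\end{proof}

At a vertex of degree three with arcs $e,f,g$, the equations
$w_e=\kappa_{ef}+\kappa_{eg}$ give $\kappa_{ef}=-\eps_e^TW\eps_f$. For binary
trees, (\ref{eq:free}) is therefore the formula in \cite[Theorem 7.3]{STZ}.

\begin{exmp}\label{ex:star}
Take the star with $n=3$ and $(w_1,w_2,w_3,w_{123})=(9,16,21,24)$. At
$t=1/100$ the capacities are $10,20,30,40$, so this is $\check t_v$. The dual
MLE is $\check\theta=(\frac1{10},\frac1{20},\frac1{30},\frac1{40})$.
\end{exmp}

\section{Nonnegative Branch Lengths}\label{sec4}

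One might try to find $\tilde\theta$ by contracting the edges on which
$\check\theta$ is negative. This can err in both directions.

\begin{exmp}\label{ex:wrong}
Consider the binary tree with clades $a=\{1,2\}$, $b=\{3,4\}$ and
$r=\{1,2,3,4\}$, and let
$$W=\begin{bmatrix}20&10&-9&0\\10&20&0&0\\-9&0&20&-1\\0&0&-1&20\end{bmatrix},
\qquad (w_a,w_b,w_r)=(60,38,80).$$
In the order $1,2,3,4,a,b,r$, the two estimates are
$$\check\theta=\bigl(\tfrac1{10},\tfrac1{10},\tfrac1{21},\tfrac1{21},
-\tfrac{1619}{43980},-\tfrac{19}{30786},\tfrac{3}{733}\bigr),\qquad
\tilde\theta=\bigl(\tfrac1{20},\tfrac1{20},\tfrac1{21},\tfrac1{21},
0,\tfrac1{399},0\bigr).$$
Indeed, $\tilde\theta$ has $x_1=\cdots=x_4=20$ and $(x_a,x_b,x_r)=(40,38,78)$,
so it satisfies (\ref{eq:kkt}). The negative branch $b$ survives, while the
positive branch $r$ is contracted.
\end{exmp}

The correct rule uses flows. An arc $f$ \emph{feeds} $e=(u\to v)$ if $f$
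points into $u$ and $f\neq\bar e$. For $t\geq0$ we define recursively
\begin{equation}\label{eq:flow}
M_e(t)=\begin{cases}\infty&\text{if $u$ is a leaf},\\
\sum_{f\text{ feeds }e}m_f(t)&\text{otherwise},\end{cases}
\qquad m_e(t)=\min\{c(t,w_e),M_e(t)\}.
\end{equation}
These functions are nondecreasing. The number $M_e(t)$ is the least total
capacity of a cut that separates $u$ from the leaves behind $e$. The
\emph{threshold} of $e$ is
$$\tau_e\,=\,\min\{\,t\in[0,1/(4w_e)]\ :\ M_e(t)\leq c(t,w_e)\,\},$$
with $\tau_e=\infty$ if this set is empty. Every cut has at least two edges.
So, if its capacity is at most $c(t,w_e)<\infty$, then $w_f<w_e$ for all its
edges $f$. By (\ref{eq:ratio}), the ratio of its capacity to $c(t,w_e)$ is
then continuous and strictly decreasing on $[0,1/(4w_e)]$. Hence the minimum
exists, and
\begin{equation}\label{eq:cross}
M_e(t)<c(t,w_e)\qquad\text{whenever }\ \tau_e<t\leq1/(4w_e).
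\end{equation}

A \emph{sink} is a pair $(z,\tau)$, consisting of a vertex and a number, of
one of three kinds:
\begin{itemize}
\item[(S1)] $z$ is a leaf and $\tau=0$;
\item[(S2)] $z$ is inner, $\tau>0$, $\ \tau\sum_{e\to z}m_e(\tau)=1$, and
$\tau\,m_e(\tau)\leq\half$ for all $e\to z$;
\item[(S3)] $\tau=\tau_e$ for an arc $e$ out of $z$ with
$\tau_e<\tau_{\bar e}$.
\end{itemize}
By monotonicity, each vertex carries at most one sink of kind (S2).
Thresholds and sinks are defined directly from the data. They determine the
estimator as follows.

\begin{thm}\label{thm:nonneg}
Let $T$ be any tree and $W$ positive definite. For each vertex $v$ put
\begin{equation}\label{eq:tnonneg}
\tilde t_v=\max\bigl\{\tau\,:\,(z,\tau)\text{ is a sink, and }
\tau_e\leq\tau\text{ for all arcs $e$ on the path from $v$ to $z$}\bigr\}.
\end{equation}
The dual MLE with nonnegative branch lengths assigns to the edge $e=\{u,v\}$
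the length
\begin{equation}\label{eq:nonneg}
\tilde\theta_e\,=\,\frac{1}{2w_e}\,
\Bigl|\sqrt{1-4\tilde t_uw_e}\,\pm\,\sqrt{1-4\tilde t_vw_e}\,\Bigr| .
\end{equation}
The sign is $+$ if $\tau_e=\tau_{\bar e}=\infty$, and it is $-$ otherwise.
In the latter case the expression is read as zero if $\tilde t_u=\tilde t_v$.
\end{thm}

There are fewer than $5n$ arcs and inner vertices. Each contributes one
monotone condition in one unknown, and (\ref{eq:flow}) evaluates that
condition with $O(n)$ arithmetic operations and square roots. The shape of
(\ref{eq:tnonneg}) resembles the max-min formulas of isotonic regression
\cite{RWD}, but here no order on the vertices is given in advance.

For the rest of this section, $\theta,x,p,t_v$ denote the values at
$\tilde\theta$. Thus (\ref{eq:kkt}) holds. By (\ref{eq:global}) we have
$p_e+p_{\bar e}\leq1$, with equality exactly when $\theta_e=0$. Together with
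(\ref{eq:local}), this gives two facts about an arc $e=(u\to v)$:
\begin{equation}\label{eq:mono}
\begin{aligned}
&\text{if $\theta_e=0$ then $t_v=t_u$;}\\
&\text{if $p_{\bar e}\geq\half$ then $t_v\leq t_u$, strictly so when
$\theta_e>0$.}
\end{aligned}
\end{equation}
We prepare the proof with three lemmas that compare the flows with the optimum.

\begin{lem}\label{lem:lower}
Let $e=(u\to v)$ and $0\leq t\leq1/(4x_e)$. Suppose that $t\leq t_u$ or
$p_{\bar e}<\half$. Then $M_e(t)\geq c(t,x_e)$, and the inequality is strict
if $t>t_u$.
\end{lem}

\begin{proof}
We use induction on the size of the tree behind $e$. If $u$ is a leaf then
$M_e=\infty$. So let $u$ be inner.

First let $t\leq t_u$, and let $f=(y\to u)$ feed $e$. Then $t\leq1/(4x_f)$.
By (\ref{eq:mono}), either $p_{\bar f}<\half$ or $t\leq t_u\leq t_y$. The
induction hypothesis and $w_f\geq x_f$ give $m_f(t)\geq c(t,x_f)$. Sum over
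$f$ and apply (\ref{eq:polygon}) at $u$.

Now let $t>t_u$ and $p_{\bar e}<\half$. If $p_f\leq\half$ for all $f$ that
feed $e$, then the previous paragraph and Lemma~\ref{lem:vertex} give
$$t\,M_e(t)\,\geq\,t_u\sum_fc(t_u,x_f)\,=\,\sum_fp_f\,=\,1-p_{\bar e}\,>\,
\half\,\geq\,t\,c(t,x_e).$$
Otherwise $p_f>\half$ for some $f$ that feeds $e$. Then $p_{\bar f}<\half$,
and $x_f>x_e$ by (\ref{eq:tight}). We apply the induction hypothesis to $f$ at
$t'=\min\{t,1/(4x_f)\}$ and obtain
$$t\,m_f(t)\,\geq\,t'c(t',x_f)\,\geq\,t\,c(t,x_e).$$
For the last step, note that either $t'=t$ or the middle term equals $\half$.
A second arc feeds $e$, and its positive contribution makes the inequality
strict.
\end{proof}

\begin{lem}\label{lem:exact}
Let $e=(u\to v)$. If $p_{\bar e}\geq\half$ then $M_e(t_u)=c(t_u,x_e)$. If
$p_e\leq\half$ then $m_e(t_v)=c(t_v,x_e)$, and hence $t_v\,m_e(t_v)=p_e$.
\end{lem}

\begin{proof}
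We use the same induction. If $p_{\bar e}\geq\half$ then $u$ is inner, and
every $f$ that feeds $e$ has $p_f\leq\half$. Thus
$M_e(t_u)=\sum_fc(t_u,x_f)$, which equals $c(t_u,x_e)$ by (\ref{eq:tight}).

Let $p_e\leq\half$. By Lemma~\ref{lem:lower} and (\ref{eq:mono}) we have
$M_e(t_v)\geq c(t_v,x_e)$, and by (\ref{eq:kkt}) we have
$c(t_v,w_e)\geq c(t_v,x_e)$. If $\theta_e>0$ then the second inequality is
tight. If $\theta_e=0$ then $p_{\bar e}\geq\half$ and $t_u=t_v$, so the first
one is tight.
\end{proof}

\begin{lem}\label{lem:tau}
Let $e=(u\to v)$.
\begin{itemize}
\item[(a)] If $p_{\bar e}\geq\half$ then $\tau_e\leq t_u$, with equality when
$\theta_e>0$.
\item[(b)] If $p_{\bar e}<\half$ and $\theta_e>0$ then $\tau_e=\infty$.
\item[(c)] If $\theta_e>0$ then $\tau_e>t_v$. If $\theta_e=0$ then
$\min(\tau_e,\tau_{\bar e})\leq t_u=t_v$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By Lemma~\ref{lem:exact}, $M_e(t_u)=c(t_u,x_e)$. If $4t_uw_e\leq1$ then
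this is at most $c(t_u,w_e)$, so $\tau_e\leq t_u$. Otherwise $t=1/(4w_e)$ is
less than $t_u$, and $t\,M_e(t)\leq t_uM_e(t_u)\leq\half=t\,c(t,w_e)$, so
$\tau_e\leq t$. If $\theta_e>0$ then $x_e=w_e$, and (\ref{eq:cross}) rules out
$\tau_e<t_u$.

(b) Here $x_e=w_e$, and $t=1/(4w_e)$ exceeds $t_u$ since
$p_{\bar e}\neq\half$. Lemma~\ref{lem:lower} gives $M_e(t)>c(t,w_e)$. By
(\ref{eq:cross}), the threshold cannot be finite.

(c) The first claim follows from (a), (b) and (\ref{eq:mono}). If
$\theta_e=0$ then $p_e+p_{\bar e}=1$, so (a) applies to $e$ or to $\bar e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonneg}]
We first show that $\tilde t_v=t_v$. Call an arc $e=(u\to v)$ an \emph{exit}
of $u$ if $p_{\bar e}>\half$. A vertex has at most one exit, a leaf has none,
and the reverse of an exit is not an exit. So every walk along exits
terminates. If an inner vertex $y$ has no exit, then $t_y\,m_e(t_y)=p_e$ for
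all $e\to y$ by Lemma~\ref{lem:exact}. In that case $(y,t_y)$ is a sink of
kind (S2).

\smallskip
\emph{Step 1: the value $t_v$ occurs in (\ref{eq:tnonneg}).}
Starting at $v$, follow exits of length zero for as long as possible, and let
$z$ be the last vertex. Then $t_z=t_v$, and $\tau_e\leq t_v$ for all arcs on
the way by Lemma~\ref{lem:tau}(a). If $z$ has no exit, then $(z,t_z)$ is a
sink of kind (S1) or (S2). Otherwise its exit $e$ has $\theta_e>0$.
Lemma~\ref{lem:tau} gives $\tau_e=t_z$ and $\tau_{\bar e}=\infty$, so
$(z,t_z)$ is a sink of kind (S3).

\smallskip
\emph{Step 2: every sink $(z,\tau)$ satisfies $\tau\leq t_z$.}
This is clear for (S1). Consider (S3), so that $\tau=\tau_e<\tau_{\bar e}$. If
$\theta_e=0$, use Lemma~\ref{lem:tau}(c). If $\theta_e>0$, then parts (a) and
(b) give $\tau_e=t_z$, because $\tau_e$ is finite.

Consider (S2), and suppose that $\tau>t_z$. Follow exits $g_1,\ldots,g_k$ from
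$z$ to a vertex $y$ that has no exit, where $k=0$ is allowed. By
(\ref{eq:mono}) and Lemma~\ref{lem:tau}(a), we have $t_y<\tau$ and
$\tau_{g_i}<\tau$ for all $i$. If $k\geq1$, then (S2) implies
$$\tau\,M_{g_1}(\tau)\,=\,1-\tau\,m_{\bar g_1}(\tau)\,\geq\,\half .$$
Whenever $\tau M_{g_i}(\tau)\geq\half$, we must have $c(\tau,w_{g_i})=\infty$,
since otherwise (\ref{eq:cross}) would give $\tau M_{g_i}(\tau)<\half$. Then
$m_{g_i}(\tau)=M_{g_i}(\tau)$, and the bound $\half$ passes on to $g_{i+1}$.
Hence all edges between $z$ and $y$ have infinite capacity at $\tau$.

If $y$ is a leaf, it follows that $m_{\bar g_1}(\tau)=\infty$, contrary to
(S2). If $y$ is inner, then $\sum_{e\to z}m_e(\tau)=\sum_{e\to y}m_e(\tau)$,
because both sides equal the sum of $m_e(\tau)$ over the arcs that enter the
path from outside. This yields the contradiction
$$1\,=\,\tau\sum_{e\to y}m_e(\tau)\,>\,t_y\sum_{e\to y}m_e(t_y)\,=\,1 .$$

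\emph{Step 3: no larger value occurs in (\ref{eq:tnonneg}).}
Let $(z,\tau)$ be a sink with $\tau_e\leq\tau$ for all arcs on the path from
$v$ to $z$. If $e=(u\to z)$ is the last arc, then $\tau_e\leq t_z$ by Step 2.
Lemma~\ref{lem:tau}(c) shows that $\theta_e=0$ and $t_u=t_z$. Continuing
backwards along the path, we find $t_v=t_z\geq\tau$. Thus $\tilde t_v=t_v$.

\smallskip
It remains to derive (\ref{eq:nonneg}). If $\theta_e=0$, then by
Lemma~\ref{lem:tau}(c) the sign is $-$ and $t_u=t_v$, as required. Let
$\theta_e>0$. Then $x_e=w_e$, and
$$2w_e\theta_e=(1-2p_{\bar e})+(1-2p_e),\qquad
1-2p_{\bar e}=\pm\sqrt{1-4t_uw_e},\qquad 1-2p_e=\pm\sqrt{1-4t_vw_e}.$$
At least one of the two summands is positive. By Lemma~\ref{lem:tau}(a) and
(b), both are positive exactly when $\tau_e=\tau_{\bar e}=\infty$.
\end{proof}

\begin{exmp}
In Example~\ref{ex:wrong}, direct $a,b,r$ towards the leaf $0$. We have
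$\tau_a=\tau_r=0$, since $20+20\leq60$ and $20+20+38\leq80$. At $t=1/441$ we
have $c(t,20)=21$ and $c(t,38)=42$, so $\tau_b=1/441$. All other thresholds
are infinite. Formula (\ref{eq:tnonneg}) gives $1/441$ at the parent of $3$
and $4$, and zero elsewhere. Thus
$\tilde\theta_b=(1-\frac{17}{21})/76=\frac1{399}$.
\end{exmp}

\section{Real Solutions versus Radicals}\label{sec5}

We return to the equations $x=w$. For an inner vertex $v$ of degree $m$, put
$D_v=2^{m-1}-m$. A set $J$ of arcs into $v$ is \emph{short} if
$\sum_{e\in J}\sqrt{w_e}<\sum_{e\notin J}\sqrt{w_e}$. We call $W$
\emph{regular} if, at every inner vertex, no signed sum $\sum_e\pm\sqrt{w_e}$
vanishes and no $w_g$ equals $\sum_{e\neq g}w_e$.

\begin{thm}\label{thm:real}
For regular positive definite $W$, the dual likelihood has exactly
$\prod_vD_v$ complex critical points, and all of them are real. They are given
by $\theta_e=(1-p_e-p_{\bar e})/w_e$, where the shares at each inner vertex
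$v$ are chosen independently from the following list:
\begin{itemize}
\item[(i)] the shares $\check p_e$ in Theorem~\ref{thm:free};
\item[(ii)] for each short set $J$ with $|J|\geq2$, the shares
$p_e=\half(1\pm\sqrt{1-4tw_e})$ with sign $+$ exactly on $J$, where $t$ is the
unique negative number for which they sum to $1$.
\end{itemize}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:id}, a critical point gives at each inner vertex a
solution $(t,p)$ of
\begin{equation}\label{eq:star}
\sum_ep_e=1,\qquad p_e(1-p_e)=t\,w_e ,
\end{equation}
and these solutions determine $\theta$. If $t=0$ then $p$ is a unit vector,
say $p_g=1$. Then $w_g=\sum_f\kappa_{gf}=\sum_{f\neq g}w_f$ by
(\ref{eq:local}), which is excluded. So $t\neq0$.

Conversely, choose a solution of (\ref{eq:star}) with $t\neq0$ at each inner
vertex, put $p_e=0$ for arcs into leaves, and define $\theta$ as in the
statement. Fix an arc $e$ and send the current $w_e$ along it. Whenever a
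current $I$ enters an inner vertex through $f$, pass $I'=Ip_g/(1-p_f)$ along
$\bar g$, for each other arc $g$ into that vertex. Give the head of an arc $f$
with current $I$ the potential $Ip_f/w_f$. By (\ref{eq:star}) this equals
$I'(1-p_g)/w_g$, so the potential drops by $I'\theta_g$ along $\bar g$. The
leaves ahead of $e$ receive potential $0$. Do the same for $\bar e$, reverse
those currents, and subtract those potentials from $1$. The drop along $e$ is
then $1-p_{\bar e}-p_e=w_e\theta_e$.

Kirchhoff's and Ohm's laws now hold everywhere. The currents $y$ at the leaves
thus satisfy $\Sigma(\theta)y=\eps_e$ and $\eps_e^Ty=w_e$. Since the $\eps_e$
span $\mathbb C^n$, the matrix $\Sigma(\theta)$ is invertible, and $x=w$. The
potential at the head of $e$ is $p_e$, so the chosen numbers are the shares of
$\theta$. Hence critical points are in bijection with tuples of solutions of
(\ref{eq:star}) with $t\neq0$.

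Fix a vertex of degree $m$, and put $s_e=1-2p_e$. After eliminating $t$, the
system (\ref{eq:star}) says that $\sum_es_e=m-2$ and that the $m$ numbers
$(1-s_e^2)/w_e$ are equal. By regularity there is no solution at infinity. By
B\'ezout's theorem there are at most $2^{m-1}$ solutions.

We exhibit that many real ones. There are $m$ solutions with $t=0$. The dual
MLE gives one with $t\neq0$ and at most one negative $s_e$. For $J$ as in
(ii), the function
$$\sum_{e\notin J}\sqrt{1-4tw_e}\,-\,\sum_{e\in J}\sqrt{1-4tw_e}$$
equals $m-2|J|<m-2$ at $t=0$, and it tends to $+\infty$ as $t\to-\infty$.
This gives a solution with $t<0$ in which $s_e$ is negative exactly on $J$.
Exactly $2^{m-1}$ sets are short. These include the empty set and all
singletons, by the strict triangle inequality for the vectors $\eps_e$ in the
norm defined by $W$. We have found $m+1+(2^{m-1}-m-1)=2^{m-1}$ distinct
solutions, so there are no others.
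\end{proof}

In Example~\ref{ex:star}, the short pairs are the three pairs that contain the
edge to leaf $1$. So there are four critical points, all real. At a vertex
with equal weights $w_e$, real solutions were already listed by Cox, Misra and
Semnani \cite[proof of Theorem 2.16]{CMS}, in the equivalent setting of the
Laplacian of a cycle.

We next ask whether our equations in one unknown can be solved by radicals.
Recall that the Galois group of the critical points over $\mathbb C(W)$ equals
their monodromy group \cite{Har}.

\begin{thm}\label{thm:galois}
The Galois group of the critical points is the product of symmetric groups
$\prod_vS_{D_v}$. The dual MLE $\check\theta$ is expressible by radicals in $W$
if and only if every vertex has at most three children.
\end{thm}

\begin{proof}
The bijection in the last proof is valid for generic complex $W$, so the group
lies in $\prod_vS_{D_v}$. The $w_e$ are independent linear forms in $W$. Move
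the weights at one vertex $v$ along a loop, and rescale all weights behind
each arc $e\to v$ in proportion to $w_e$. Shares are invariant under scaling,
so those at the other vertices stay fixed. It therefore suffices to treat one
vertex, of degree $m\geq3$.

The solutions of (\ref{eq:star}) with $t\neq0$ form the generic fiber of the
map
$$q:\mathbb P^{m-1}\dashrightarrow\mathbb P^{m-1},\qquad
q_i=p_i(p_+-p_i),\qquad\text{where }p_+=p_1+\cdots+p_m .$$
Its base points are the $m$ coordinate points. They are reduced, and blowing
them up makes $q$ a morphism. The source is irreducible, so the monodromy
group is transitive. The target is simply connected, so the group is generated
by small loops around generic points of the branch divisor. We show that these
act as transpositions. This suffices, because a transitive group generated by
transpositions is the full symmetric group.

Near the $j$th coordinate point, write $p_j=1$ and $p_i=\rho y_i$ with
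$\sum_{i\neq j}y_i=1$. Then $q_i/q_j=y_i+\rho y_i(1-y_i)$. Hence $q$ is
unramified at a generic point of the exceptional divisor $\rho=0$. Elsewhere
we use the linear coordinates $s_i=p_+-2p_i$. The Jacobian matrix of
$(q_1,\ldots,q_m)$ with respect to $p$ is ${\rm diag}(s)+p\one^T$. Its
determinant is $h/(2m-4)$, where
$$h\,=\,E_1E_{m-1}-(m-2)^2E_m$$
and $E_k$ is the $k$th elementary symmetric polynomial in $s$. Setting $s_m=0$
turns $h$ into $(s_1+\cdots+s_{m-1})s_1\cdots s_{m-1}$. Hence the form $h$ is
squarefree, and by symmetry no $s_i$ divides it.

Let $w$ be a generic point of a component $B$ of the branch divisor. The fiber
over $w$ is finite. By the above, each ramification point in it has index two,
and all its coordinates $s_i$ are nonzero. The image of the Jacobian at such a
point is the tangent hyperplane to $B$ at $w$. The left kernel of the Jacobian
is spanned by $(1/s_1,\ldots,1/s_m)$. So this hyperplane determines the
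ramification point. There is thus only one, and the loop around $B$ acts as a
transposition.

For $m=3,4$ we have $D_v=1,4$, while $D_v\geq11$ for $m\geq5$. The critical
points are the conjugates of $\check\theta$, so the last assertion follows.
\end{proof}

With nonnegative branch lengths, the obstruction appears for binary trees as
well.

\begin{cor}
For every tree $T$ there is a nonempty open set of data on which
$\tilde\theta$ is an algebraic function of degree $2^n-n-1$ with full
symmetric Galois group. For $n\geq4$ it is not expressible by radicals.
\end{cor}

\begin{proof}
Take $\theta$ positive on the $n+1$ leaf edges and zero on the inner edges.
Choose $W$ close to $K$, with $w_e=x_e$ on the leaf edges and $w_e>x_e$ on the
inner edges. For all data near $W$, the dual MLE of the star tree has positive
branch lengths and satisfies (\ref{eq:kkt}) for $T$. So it equals
$\tilde\theta$. Now apply Theorem~\ref{thm:galois} to the star.
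\end{proof}

Our results can also be read as statements about graphs. Label the leaves so
that every clade is an interval $\{i+1,\ldots,j\}$, and join $i$ to $j$ for
each clade. This gives a polygon on $\{0,\ldots,n\}$ with noncrossing chords.
In the basis $\one_{\{1,\ldots,j\}}$, the matrix $\Sigma(\theta)$ is the
reduced Laplacian of that graph with edge weights $\theta$. Thus
Theorem~\ref{thm:nonneg} solves the Laplacian estimation problem of
\cite{EPO,REZ} when the support is confined to a $2$-connected outerplanar
graph. Our proofs rely on the tree, and they leave the next case open.

\begin{prob}
Do Theorems~\ref{thm:nonneg} and~\ref{thm:real} have analogues for the
Laplacians of all series-parallel graphs?
\end{prob}

\end{document}
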